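\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\nm}[1]{\|#1\|_\infty}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\spn}{sp}

\title{The Exact Worst-Case Error of Adaptive State Aggregation\\ for Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adaptive state aggregation alternates sweeps of value iteration with cheap updates on groups of states whose current values agree to within $\eps$. Chen, Gaebler, Peng, Sun and Ye bounded its limiting error by $2\eps/(1-\gamma)$, assuming vanishing step sizes and aggregated phases of bounded length. We drop both assumptions and bound the error by $C\eps/2$, where $C$ is given by a scalar recursion in the step sizes and phase lengths. We prove that $C$, finite or infinite, is the exact worst-case constant for every schedule with at least two sweeps per cycle, and also under the original assumptions. With $b$ sweeps per cycle, the exact error under the original assumptions is $\eps/(2(1-\gamma^b))$. For long aggregated phases and $b\ge2$, it is $\eps/(1-\gamma-2\gamma^b)$ when $2\gamma^b<1-\gamma$, and otherwise no multiple of $\eps$ bounds it. Finally, a small modification converges to the optimal value for every schedule and every fixed $\eps$, with a worst-case error within a factor of four of the best possible for value-based aggregation.
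\end{abstract}

\section{Introduction}

A large Markov decision process (MDP) can be solved approximately by merging states into mega-states and updating one number per mega-state. If merged states have optimal values within $\eps$ of each other, the resulting error is at most $\eps/(1-\gamma)$, where $\gamma$ is the discount factor \cite{tvr}. The optimal values are unknown, so Chen, Gaebler, Peng, Sun and Ye \cite{chen} proposed to merge states by their current values, and to refresh these values by occasional sweeps of ordinary value iteration. Their main theorem bounds the limiting error by $2\eps/(1-\gamma)$.

That theorem requires step sizes tending to zero and aggregated phases of bounded length. Under these conditions the aggregated updates eventually do almost nothing, and the proof treats them as a perturbation. It leaves open what happens when they do substantial work. There is then a feedback loop: an inaccurate value vector gives a poor partition, and a poor partition gives an inaccurate value vector.

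We determine the gain of this loop. An aggregated phase multiplies the error by at most an explicit factor $\kappa\in[1,2/(1-\gamma))$, which yields an error bound for every schedule. The larger part of the work is a matching lower bound. We construct a fixed finite MDP on which the algorithm's own rounding and sampling bring it arbitrarily close to the bound, infinitely often and almost surely (Theorem~\ref{thm:main}).

As consequences, the bound of \cite{chen} improves by the optimal factor $4(1+\gamma+\dots+\gamma^{b-1})$, where $b$ is the number of sweeps per cycle. Constant step sizes and unbounded aggregated phases are allowed up to a sharp threshold. For polynomially decaying step sizes, the iteration bound becomes logarithmic in $1/\eps$ instead of polynomial. We also address two questions raised in \cite{chen}. The error floor, and with it the dependence on $\gamma$, can be removed without shrinking $\eps$. On the other hand, no adaptive choice of $\eps$ improves on value iteration in the worst-case number of sweeps (Theorem~\ref{thm:exact}).

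\subsection{Related literature}

For a fixed partition, \cite{tvr} proves the bound $\eps/(1-\gamma)$ and its sharpness, and \cite{vanroy} studies how the weighting of states affects the resulting policy. \cite{libertsekas} extends the bound to soft and feature-based aggregation. These results assume control of the optimal value on each mega-state, which an adaptive method has to establish for itself.

Among adaptive methods, \cite{bc} groups states by Bellman residual and adds safeguarded piecewise constant corrections during policy evaluation. \cite{biased} develops such corrections into the framework of biased aggregation. \cite{forghieri} progressively splits regions during value iteration. The work closest to ours is \cite{chen}, whose algorithm we analyze. We know of no later improvement of its guarantee.

Our upper bound follows the usual error propagation for approximate value iteration \cite{ndp}. \cite{scherrer} shows that this propagation is tight by moving two errors of opposite sign along a chain, and our lower bound borrows that pattern. In \cite{scherrer} an adversary chooses the errors, whereas here the algorithm must generate and amplify them. For least-squares approximation with fixed features, \cite{winnicki} shows that enough Bellman steps must separate successive projections. Our threshold has the same form, but arises from the changing partition. Chain lower bounds for first-order variants of value iteration appear in \cite{goyal,leeryu}.

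\section{Preliminaries}

\subsection{Markov decision process}

An MDP has finite state and action sets $\cS$ and $\cA$, costs $r(s,a)$, transition vectors $P_{s,a}$, and discount factor $\gamma\in(0,1)$. Its Bellman operator is
\[
(TV)(s)=T_sV=\min_{a\in\cA}\big(r(s,a)+\gamma P_{s,a}^\top V\big).
\]
This is a $\gamma$-contraction in $\nm{\cdot}$, and its fixed point $V^*$ is the optimal cost-to-go. A \emph{sweep} replaces $V$ by $TV$. We write $\spn(V)=\max_sV(s)-\min_sV(s)$.

\subsection{State aggregation}

Let $S_1,\dots,S_K$ be a partition of $\cS$ into mega-states. An \emph{aggregated update} of a vector $U$, with step size $\alpha\in[0,1]$, draws independent uniform samples $s_j\in S_j$ and simultaneously sets
\begin{equation}\label{eq:update}
U(s)\leftarrow U(s)+\alpha\big(T_{s_j}U-U(s_j)\big),\qquad s\in S_j,\quad j=1,\dots,K.
\end{equation}
It needs $K$ Bellman backups, and only one shift per mega-state has to be stored. If $U$ equals a constant $W(j)$ on each $S_j$, then \eqref{eq:update} is the update $W(j)\leftarrow(1-\alpha)W(j)+\alpha T_{s_j}U$ of \cite{tvr,chen}.

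\section{Algorithm design}

We recall the benchmark for a fixed partition, describe the adaptive algorithm, and then state our results. All proofs are in the appendix.

\subsection{Pre-specified aggregation}

Suppose that $V^*$ varies by at most $\eps$ on each mega-state of a fixed partition. If $\sum\alpha_t=\infty$ and $\sum\alpha_t^2<\infty$, repeated aggregated updates started at zero converge almost surely to a vector within $\eps/(1-\gamma)$ of $V^*$ \cite[Theorem~1]{tvr}. We use this result only for comparison.

\subsection{Value iteration with adaptive aggregation}

A \emph{schedule} divides the iterations $1,2,\dots$ into consecutive finite nonempty intervals $\cB_1,\cA_1,\cB_2,\cA_2,\dots$, and assigns a deterministic step size $\alpha_t\in[0,1]$ to each $t\in\bigcup_i\cA_i$. The global phase $\cB_i$ and the aggregated phase $\cA_i$ form \emph{cycle} $i$. We put $b_i=|\cB_i|$. Algorithm~\ref{alg} is Algorithm~3 of \cite{chen}, with step sizes indexed by the iteration and with enough bins to contain the largest value.

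\begin{algorithm}[ht]
\caption{Value iteration with adaptive aggregation \cite{chen}}\label{alg}
\begin{algorithmic}[1]
\State Input: an MDP, a schedule, $\eps>0$, and an initial vector $V_0=Y_0$
\For{$i=1,2,\dots$}
\State For $t\in\cB_i$, set $V_t=TV_{t-1}$. Call the last of these vectors $X_i$.
\State Form the bins $[m+(j-1)\eps,\,m+j\eps)$, $j\ge1$, where $m=\min_sX_i(s)$.
\State Put two states in the same mega-state when their $X_i$-values share a bin.
\State Set $U(s)$ to the midpoint of the bin containing $X_i(s)$. \Comment{rounding}
\State For $t\in\cA_i$, apply \eqref{eq:update} with step size $\alpha_t$ and set $V_t=U$. Call the last $V_t$ $Y_i$.
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Convergence}

Define
\begin{equation}\label{eq:kappa}
\rho_i=\prod_{t\in\cA_i}\big(1-(1-\gamma)\alpha_t\big),\qquad
\kappa_i=\rho_i+\frac{2(1-\rho_i)}{1-\gamma}=1+\frac{1+\gamma}{1-\gamma}(1-\rho_i),\qquad
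q_i=\kappa_i\gamma^{b_i},
\end{equation}
and
\begin{equation}\label{eq:c}
c_0=0,\qquad c_i=\kappa_i+q_ic_{i-1},\qquad C=\limsup_{i\to\infty}c_i\in[1,\infty].
\end{equation}
These numbers depend only on $\gamma$ and the schedule. Let $\Sigma_i=\sum_{t\in\cA_i}\alpha_t$. Since $1-(1-\gamma)\Sigma_i\le\rho_i\le e^{-(1-\gamma)\Sigma_i}$, we have $\kappa_i\le1+(1+\gamma)\Sigma_i$. Moreover $\kappa_i\to1$ if and only if $\Sigma_i\to0$, and $\kappa_i\to2/(1-\gamma)$ if $\Sigma_i\to\infty$.

\begin{theorem}\label{thm:main}
Fix $\gamma$, $\eps$ and a schedule.
\begin{enumerate}
\item[(a)] For every MDP, every $V_0$ and every outcome of the sampling, Algorithm~\ref{alg} satisfies
\[
\nm{V_t-V^*}\le q_1\cdots q_i\,\nm{V_0-V^*}+\frac{c_i\eps}{2}\qquad(t\in\cA_i\cup\cB_{i+1}),
\]
and
\[
\limsup_{t\to\infty}\nm{V_t-V^*}\le\frac{C\eps}{2}.
\]
\item[(b)] Suppose that $b_i\ge2$ for all $i$, or that $\Sigma_i\to0$. For every $L<C$ there is a finite deterministic MDP with one action on which Algorithm~\ref{alg}, started at $V_0=0$, almost surely satisfies
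\[
\limsup_{t\to\infty}\nm{V_t-V^*}>\frac{L\eps}{2}.
\]
\end{enumerate}
\end{theorem}

Scaling the costs and $\eps$ together scales all iterates. Part (b) therefore holds with $|r|\le1$ for all sufficiently small $\eps$. Solving the recursion \eqref{eq:c} gives the following.

\begin{corollary}\label{cor}
Let $b_i=b$ for all $i$. The best almost sure bound on $\limsup_t\nm{V_t-V^*}$ that is valid for all MDPs equals
\begin{enumerate}
\item[(i)] $\dfrac{\eps}{2(1-\gamma^b)}$, if $\Sigma_i\to0$;
\item[(ii)] $\dfrac{\kappa\eps}{2(1-\kappa\gamma^b)}$, if $\kappa_i\to\kappa$ and $b\ge2$;
\item[(iii)] $\dfrac{\eps}{1-\gamma-2\gamma^b}$, if $\Sigma_i\to\infty$ and $b\ge2$.
\end{enumerate}
A fraction with a nonpositive denominator is read as $+\infty$. As upper bounds, all three remain valid for any $b\ge1$ if only $b_i\ge b$ for large $i$. The upper bound (iii) needs no assumption on the aggregated phases.
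\end{corollary}

Theorem~1 of \cite{chen} assumes $\alpha_t\to0$ and bounded $|\cA_i|$, so it falls under (i).\footnote{Its hypotheses are asymptotic. Because $V_0$ is arbitrary in Theorem~\ref{thm:main}(a), finitely many initial cycles may be disregarded.} In (iii) the bound tends to the benchmark $\eps/(1-\gamma)$ as $b$ grows. It is finite precisely when $b>\log\frac{2}{1-\gamma}\big/\log\frac1\gamma$.

We next give a finite-time guarantee. Its condition on the step sizes does not involve $\eps$.

\begin{proposition}\label{prop:time}
Let $|r|\le1$, $\nm{V_0}\le1/(1-\gamma)$ and $\eps\le1$. Suppose that $\Sigma_i\le(1-\gamma)/4$ for all $i>i_0$. Then $\nm{V_t-V^*}\le2\eps/(1-\gamma)$ for all $t\in\cA_i\cup\cB_{i+1}$ with $i\ge i_0+\frac{2}{1-\gamma}\log\frac3\eps$.
\end{proposition}

If the phases have bounded length and the $k$-th step size is at most $k^{-\beta}$, this takes
\[
O\big((1-\gamma)^{-1/\beta}+(1-\gamma)^{-1}\log(3/\eps)\big)
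\]
iterations. In \cite[Proposition~3]{chen} the first term is $((1-\gamma)\eps)^{-1/\beta}$ and the accuracy is $3\eps/(1-\gamma)$.

Above the threshold the error can stay at a constant level, however small $\eps$ is. The next result includes the case $b=1$.

\begin{proposition}\label{prop:unstable}
Suppose that every cycle has $b$ sweeps and the same $\ell$ step sizes, and that $q=\kappa\gamma^b>1$, where $\kappa$ is the common value of the $\kappa_i$. Let $\eps\le\frac1{10}\min\{q-1,\gamma^b,1-\gamma^b\}$. For every $M\ge1$ there is an MDP with $|r|\le1$ and at most $4M+3$ states such that, from $V_0=0$ and for every $n$,
\[
\mathbb P\Big(\nm{Y_i-V^*}\ge\tfrac1{10}\text{ for all }i\le n\Big)\ge\Big(\frac{M}{M+1}\Big)^{2\ell n}.
\]
\end{proposition}

\subsection{Removing the error floor}

The error in Theorem~\ref{thm:main} is created by rounding and amplified by the aggregated updates. Two known devices counter these effects: keeping $X_i$ as a bias term \cite{bc,biased}, and safeguarding with a summable sequence, in the spirit of \cite{zhang}. Let $R\ge\nm{V_0-V^*}$, and put
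\[
N_i=b_1+\dots+b_i,\qquad \eta_i=3\cdot2^{-i}\gamma^{N_i}R.
\]
The \emph{clipped algorithm} differs from Algorithm~\ref{alg} in two places. The rounding step becomes $U=X_i$. For $t\in\cA_i$, the value $V_t(s)$ is the projection of $U(s)$ onto $[X_i(s)-\eta_i,X_i(s)+\eta_i]$. No additional backups are needed.

Call a method \emph{value-based} if it starts at zero and each of its steps is either a sweep or a replacement of the current vector $V$ by $g\circ V$. The function $g:\mathbb R\to\mathbb R$ may depend arbitrarily on the MDP, the history and random choices. In both algorithms, an aggregated phase stopped at any time is one such replacement. This remains true if $\eps$ and the schedule are chosen adaptively.

\begin{theorem}\label{thm:exact}
\begin{enumerate}
\item[(a)] For every MDP, schedule, $\eps>0$ and outcome of the sampling, each iterate of the clipped algorithm produced after $N$ sweeps satisfies $\nm{V_t-V^*}\le4R\gamma^N$.
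\item[(b)] Let $\tau=\max_{s,a,s',a'}\frac12\|P_{s,a}-P_{s',a'}\|_1$. If $\tau^{b_i}\le(1-\gamma)/8$ and $\rho_i\le1/4$ for all $i$, then the clipped algorithm satisfies $\nm{Y_i-V^*}\le2^{-i}\gamma^{N_i}R$.
\item[(c)] For every $N$ there is an MDP with $|r|\le1$ on which every value-based method using at most $N$ sweeps has error at least $\gamma^N/(1-\gamma)$.
\end{enumerate}
\end{theorem}

For $|r|\le1$ and $V_0=0$ we may take $R=1/(1-\gamma)$, so (a) and (c) differ by a factor of four. By (a), the number of mega-states never exceeds $1+(\spn(V^*)+8R)/\eps$, whatever accuracy is reached.

Part (b) shows that clipping leaves the aggregated updates useful. If $\tau<1$, the error bound halves with every $O\big(\frac1{1-\tau}\log\frac8{1-\gamma}\big)$ sweeps and $O\big(\frac1{1-\gamma}\big)$ aggregated updates of step size one. Classical extrapolation also accelerates such MDPs \cite[Section~6.6]{puterman}, and we claim no better complexity for them.

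\section{Examples}

This section evaluates our formulas. It contains no simulations.

\paragraph{The experimental schedule of \cite{chen}.}
Take $\gamma=0.95$, $\eps=0.5$, $b=2$, $|\cA_i|=5$, and $k$-th step size $k^{-1/2}$. The earlier bound is $20$, while the exact worst-case limit is about $2.56$. Errors above $4$ are reported in \cite{chen} after $1000$ iterations. This is consistent with our bound, because $q_i\approx1.23$ at that time. The condition $q_i<1$ requires step sizes below about $0.011$, which are reached after roughly $8100$ aggregated updates.

\paragraph{Long aggregated phases.}
For $\gamma=0.95$, the bound in Corollary~\ref{cor}(iii) is finite for $b\ge72$ and infinite for $2\le b\le71$.

\paragraph{Constant step sizes.}
Proposition~2 of \cite{chen} asserts accuracy $3\eps/(1-\gamma)$ after a deterministic number of iterations whenever $\alpha_t<\eps/((1-\gamma)\sup_i|\cA_i|)$. The values $\gamma=0.999$, $b=\ell=1$, $\alpha_t=0.01$ and $\eps=2\cdot10^{-5}$ satisfy this condition and give $3\eps/(1-\gamma)=0.06$. They also satisfy the hypotheses of Proposition~\ref{prop:unstable}, so the assertion fails as printed. The factor $1-\gamma$ appears to be misplaced there. Proposition~\ref{prop:time} supplies a valid condition.

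\section{Discussion}

The worst-case behavior of adaptive aggregation is governed by the products $\kappa_i\gamma^{b_i}$, which weigh the amplification in an aggregated phase against the contraction in a global phase. Vanishing step sizes are one way to keep these products below one, but they are not needed.

Several questions remain. For schedules with single-sweep cycles and $\Sigma_i\not\to0$, we have the upper bound and, in the periodic case, instability for $q>1$, but not the exact constant. Our lower bounds rely on unbalanced mega-states, so nonuniform sampling may behave better. Finally, we have assumed exact backups, and have not treated transitions sampled from a generative model.

\appendix
\section{Appendix}

\subsection{Preliminaries}

Write $E_i=\nm{Y_i-V^*}$. We use two lemmas, which are proved at the end. The first is a pathwise form of the estimate in \cite{tvr}.

\begin{lemma}\label{lem:phase}
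Fix a partition and a vector $Z$. Let $\omega$ be the largest difference between two entries of $Z-V^*$ in a common mega-state. Let $U$ result from $Z$ by finitely many updates \eqref{eq:update}, with arbitrary samples, and let $\rho$ be the product of $1-(1-\gamma)\alpha$ over their step sizes. Then
\[
\nm{U-V^*}\le\rho\nm{Z-V^*}+\frac{1-\rho}{1-\gamma}\,\omega
\le\Big(\rho+\frac{2(1-\rho)}{1-\gamma}\Big)\nm{Z-V^*}.
\]
\end{lemma}

The last factor increases as $\rho$ decreases. It is therefore at most $\kappa_i\le2/(1-\gamma)$ throughout $\cA_i$.

The second lemma, a scalar instance of the Bohl--Perron principle, says that windows of bounded length determine $C$. For $i\ge n$, let
\[
c_i^{(n)}=\sum_{j=i-n+1}^{i}\kappa_j\prod_{l=j+1}^{i}q_l .
\]
This is the result of running \eqref{eq:c} from zero over the last $n$ cycles only.

\begin{lemma}\label{lem:window}
We have $C=\sup_n\limsup_ic_i^{(n)}$. If $C<\infty$, then $q_1\cdots q_i\to0$.
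\end{lemma}

\subsection{Proof of Theorem~\ref{thm:main}}

\paragraph{Part (a).}
The global phase gives $\nm{X_i-V^*}\le\gamma^{b_i}E_{i-1}$, and rounding adds at most $\eps/2$. By Lemma~\ref{lem:phase},
\begin{equation}\label{eq:rec}
\nm{V_t-V^*}\le q_iE_{i-1}+\kappa_i\eps/2\qquad(t\in\cA_i).
\end{equation}
Sweeps do not increase the error, so \eqref{eq:rec} also holds on $\cB_{i+1}$. Induction gives the first inequality of (a), and Lemma~\ref{lem:window} gives the second.

\paragraph{Part (b).}
Step 1 is common to both cases. Steps 2--4 assume $b_i\ge2$ for all $i$, and Step 5 treats $\Sigma_i\to0$.

\paragraph{Step 1: a recurring window.}
By Lemma~\ref{lem:window} there are $n$ and an infinite set $I$ with $\inf_{i\in I}c_{i+n}^{(n)}>L$. Pass to an infinite subset along which, for each $k\le n$, the number $\kappa_{i+k}$ converges and $b_{i+k}$ is constant or tends to infinity. If $b_{i+l}\to\infty$ for some $l\ge2$, take the largest such $l$. Then $q_{i+l}\to0$, so the first $l-1$ terms of $c^{(n)}_{i+n}$ tend to zero, and we delete the first $l-1$ cycles from the window. After renaming $n$ and $I$, we have along $I$
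\[
\kappa_{i+k}\to\bar\kappa_k\quad(1\le k\le n),\qquad b_{i+k}=\bar b_k\quad(2\le k\le n),\qquad \bar c_n>L,
\]
where $\bar c_1=\bar\kappa_1$ and $\bar c_k=\bar\kappa_k(1+\gamma^{\bar b_k}\bar c_{k-1})$. We thin $I$ so that the windows $\{i+1,\dots,i+n\}$ are disjoint.

For a parameter $\delta$, define
\[
e_1=0,\qquad u_k=e_k+\eps/2-\delta,\qquad e_{k+1}=\gamma^{\bar b_{k+1}}\bar\kappa_ku_k .
\]
At $\delta=0$ we have $\bar\kappa_ku_k=\bar c_k\eps/2$. By continuity we can fix $\delta\in(0,\eps/2)$ with
\begin{equation}\label{eq:target}
\bar\kappa_nu_n-\delta>L\eps/2 .
\end{equation}
All $u_k$ are positive. Put $\bar u=\max_ku_k$.

\paragraph{Step 2: the MDP.}
We specify a successor map $f$ and the vector $V^*$, and set $r(s)=V^*(s)-\gamma V^*(f(s))$. Then $V^*$ is the fixed point of $T$, and for every $U$ and $b$,
\begin{equation}\label{eq:transport}
(T^bU-V^*)(s)=\gamma^b\,(U-V^*)(f^b(s)).
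\end{equation}

Two states $o,z$ will hold the bins in place. They have $f(o)=f(z)=o$, $V^*(o)=0$ and $V^*(z)=-3\eps/2$. For each $k\le n$ and each sign $\sigma=\pm1$ there is a \emph{group} $G_k^\sigma$. It consists of two states $d_k^\sigma,p_k^\sigma$ and $M$ \emph{decoys}, where $M$ is chosen in Step 4. The transitions are as follows.
\begin{itemize}
\item Every decoy in $G_k^\sigma$ moves to $d_k^\sigma$, and $p_k^\sigma$ moves to $d_k^{-\sigma}$.
\item The state $d_1^\sigma$ moves to $o$.
\item For $k\ge2$, a path of $\bar b_k-1$ transitions leads from $d_k^\sigma$ to $p_{k-1}^{-\sigma}$ through $\bar b_k-2$ new \emph{relay} states.
\end{itemize}
Hence, for $k\ge2$ and every decoy $x\in G_k^\sigma$,
\begin{equation}\label{eq:succ}
f^{\bar b_k}(d_k^\sigma)=d_{k-1}^\sigma,\qquad f^{\bar b_k}(p_k^\sigma)=p_{k-1}^\sigma,\qquad f^{\bar b_k}(x)=p_{k-1}^{-\sigma}.
\end{equation}
Also, $f^b$ maps $G_1^\sigma$ to $o$ for every $b\ge2$.

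Each relay, and each of $o$ and $z$, is a group by itself. Every group $G$ other than $\{o\}$ and $\{z\}$ has a \emph{center} $m_G\in\eps\mathbb Z$, chosen in Step 3. At a relay, $V^*$ equals the center. On $G=G_k^\sigma$ we set
\[
V^*(d_k^\sigma)=V^*(p_k^\sigma)=m_G-\sigma u_k,\qquad V^*(x)=m_G+\sigma u_k\quad\text{for decoys }x .
\]

\paragraph{Step 3: keeping the groups apart.}
Arrange the states in \emph{blocks}. Block $0$ is $\{o,z\}$ and block $1$ is $G_1^+\cup G_1^-$. Then, for $k=2,\dots,n$, list the relays on the paths leaving $d_k^\pm$ as singleton blocks, each after its successor, followed by the block $G_k^+\cup G_k^-$. Let $D_j$ be the union of blocks $0,\dots,j$. Then $f(D_j)\subseteq D_j$, and $f^b(D_j)\subseteq D_{j-1}$ for $j\ge1$ and $b\ge2$.

Put $H_0=3\eps/2$. Given $H_{j-1}$, choose the centers of the groups in block $j$ so that the intervals
\[
J_G=[\,m_G-\bar u-H_{j-1},\ m_G+\bar u+H_{j-1}\,]
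\]
lie in $(\eps,\infty)$, at distance more than $\eps$ from each other and from all earlier intervals. Then put
\[
H_j=\max\Big\{\max_{s\in D_j}|V^*(s)|,\ \frac{2H_{j-1}+\eps}{1-\gamma}\Big\}.
\]
Let $H$ be the last and largest of these numbers. Neither the centers nor $H$ depend on $M$.

We claim that in every cycle, whatever the samples:
\begin{enumerate}
\item[(I)] the bin midpoints are multiples of $\eps$, and each mega-state lies in a single group;
\item[(II)] from the rounding step to the end of the cycle, $U(o)=0$, and $|U-V^*|\le H_j$ on $D_j$ for all $j$.
\end{enumerate}
The vector $Y_0=0$ has the properties in (II). Suppose that $Y_{i-1}$ has them. By \eqref{eq:transport}, $X_i(o)=0$, $X_i(z)=-3\eps/2$, and $|X_i-V^*|\le H_{j-1}$ on $D_j$ for $j\ge1$. So $X_i$ maps each group $G$ outside block $0$ into $J_G$, and its minimum is $-3\eps/2$. This gives (I).

In the aggregated phase, the value at $o$ stays $0$ and the value at $z$ stays in $[-3\eps/2,-\eps]$. For $j\ge1$, the set $D_j$ is closed under $f$ and is a union of mega-states. Lemma~\ref{lem:phase} therefore applies to the MDP restricted to $D_j$, and bounds the error there by $\frac2{1-\gamma}(H_{j-1}+\eps/2)\le H_j$. This gives (II) and proves the claim.

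\paragraph{Step 4: amplification.}
Fix $i\in I$. Say that \emph{stage $k$ succeeds} if
\begin{equation}\label{eq:success}
\big|\sigma(Y_{i+k}-V^*)(s)-\bar\kappa_ku_k\big|<\delta\qquad\text{for both signs $\sigma$ and for } s\in\{d_k^\sigma,p_k^\sigma\}.
\end{equation}
Condition on the history before cycle $i+k$, and suppose that $k=1$ or that stage $k-1$ succeeded. By \eqref{eq:transport} and \eqref{eq:succ}, the quantity $\sigma(X_{i+k}-V^*)$ differs by less than $\delta$ from $e_k$ at $d_k^\sigma$ and $p_k^\sigma$, and by less than $\delta$ from $-e_k$ at the decoys of $G=G_k^\sigma$. For $k=1$ this holds because the error at $o$ is zero. Since $u_k-e_k=\eps/2-\delta$, we obtain
\[
|X_{i+k}(s)-m_G|<\eps/2\qquad\text{for all }s\in G.
\]
By (I), the group $G$ is exactly one mega-state, and its value $W$ is rounded to $m_G$.

Let $\xi=\sigma(W-V^*(d_k^\sigma))$, which starts at $u_k$. If the sample $s$ from $G$ is a decoy, then
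\[
\sigma\big(T_sU-V^*(d_k^\sigma)\big)=2u_k+\gamma\xi .
\]
If $s$ is $d_k^\sigma$ or $p_k^\sigma$, the left side has absolute value at most $H$ by (II). Also $|\xi|\le H$. The update is therefore
\[
\xi\leftarrow\big(1-(1-\gamma)\alpha_t\big)\xi+\alpha_t(2u_k+\zeta_t),
\]
where $|\zeta_t|\le2H+2\bar u$, and $\zeta_t=0$ when a decoy is drawn. Put
\[
w_t=\alpha_t\prod_{t'\in\cA_{i+k},\ t'>t}\big(1-(1-\gamma)\alpha_{t'}\big).
\]
By telescoping, $\sum_{t\in\cA_{i+k}}w_t=(1-\rho_{i+k})/(1-\gamma)$. At the end of the phase, then,
\[
\xi=\kappa_{i+k}u_k+\sum_tw_t\zeta_t,\qquad
\mathbb E\Big|\sum_tw_t\zeta_t\Big|\le\frac{2H+2\bar u}{1-\gamma}\cdot\frac2{M+2}.
\]
The last bound does not depend on the length of the phase. Choose $M$ so that it is at most $\delta/8$. By Markov's inequality and a union bound, with conditional probability at least $1/2$ we have $|\xi-\kappa_{i+k}u_k|<\delta/2$ for both signs. For all large $i\in I$ we also have $|\kappa_{i+k}-\bar\kappa_k|u_k\le\delta/2$, and the two inequalities imply \eqref{eq:success}.

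Thus, for large $i\in I$, all $n$ stages succeed with probability at least $2^{-n}$, conditionally on any history up to cycle $i$. The windows are disjoint, so the probability that $m$ successive such windows all fail is at most $(1-2^{-n})^m$. Almost surely, therefore, infinitely many windows succeed. In each of them $E_{i+n}>\bar\kappa_nu_n-\delta$, and \eqref{eq:target} finishes this case.

\paragraph{Step 5: the case $\Sigma_i\to0$.}
Now every $\bar\kappa_k$ equals $1$, and decoys are unnecessary. Use $o$, $z$ and states $d_1,\dots,d_n$, with $f(d_1)=o$ and a path of $\bar b_k$ transitions from $d_k$ to $d_{k-1}$ through new relays. Each state other than $o,z$ is its own group and its own block, listed after its successor. Set $V^*(d_k)=m_{\{d_k\}}-u_k$. Now $f(D_j)\subseteq D_{j-1}$ for $j\ge1$, so Step 3 applies for all $b_i\ge1$.

Say that stage $k$ succeeds if $|(Y_{i+k}-V^*)(d_k)-u_k|<\delta$. If $k=1$ or stage $k-1$ succeeded, then as in Step 4 the value at $d_k$ is rounded to its center, where the error is $u_k$. By (II), the aggregated phase changes this value by at most $2H\Sigma_{i+k}$, which is less than $\delta$ for large $i$. So all stages succeed for every large $i\in I$, and \eqref{eq:target} applies again. \qed

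\subsection{Proof of Corollary~\ref{cor}}

Suppose that $\limsup\kappa_i\le\kappa$, that $b_i\ge b$ for large $i$, and that $\kappa\gamma^b<1$. For any $\kappa'\in(\kappa,\gamma^{-b})$ we eventually have $c_i\le\kappa'+\kappa'\gamma^bc_{i-1}$. Letting $\kappa'\downarrow\kappa$ gives $C\le\kappa/(1-\kappa\gamma^b)$.

Conversely, if $b_i=b$ and $\kappa_i\to\kappa$, then $c_*=\liminf c_i$ satisfies $c_*\ge\kappa+\kappa\gamma^bc_*$. Hence $c_*\ge\kappa/(1-\kappa\gamma^b)$ if $\kappa\gamma^b<1$, and $c_*=\infty$ otherwise.

Now apply Theorem~\ref{thm:main}. Case (i) is $\kappa=1$. Case (iii) is $\kappa=2/(1-\gamma)$, a value that bounds $\kappa_i$ for every schedule. \qed

\subsection{Proof of Proposition~\ref{prop:time}}

Let $B=(1+\eps/2)/(1-\gamma)$. If $\nm U\le B$, then $\nm{TU}\le1+\gamma B=B-\eps/2$. So a global phase followed by rounding preserves the bound $B$. The aggregated updates of Algorithm~\ref{alg} preserve it too, being convex combinations of entries of $U$ and $TU$. Hence $E_{i_0}\le B+1/(1-\gamma)\le3/(1-\gamma)$.

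For $i>i_0$ we have $\kappa_i\le1+2\Sigma_i\le\kappa:=(3-\gamma)/2$ and $q_i\le q:=\gamma\kappa$. Here
\[
1-q=\frac{(1-\gamma)(2-\gamma)}2\ge\frac{1-\gamma}2,\qquad
\frac{\kappa}{1-q}=\frac{3-\gamma}{(1-\gamma)(2-\gamma)}\le\frac2{1-\gamma}.
\]
Iterating \eqref{eq:rec} bounds the error on $\cA_i\cup\cB_{i+1}$ by
$\big(3e^{-(1-\gamma)(i-i_0)/2}+\eps\big)/(1-\gamma)$. For the stated $i$ this is at most $2\eps/(1-\gamma)$. \qed

\subsection{Proof of Proposition~\ref{prop:unstable}}

Choose $v\in[\frac1{10},\frac18]$ with $v(1\pm\gamma^b)\notin\eps(\mathbb Z+\frac12)$, and choose $h\in[\frac9{10},1]\cap\eps(\mathbb Z+\frac12)$. Let $\Theta=\{-1\}$ if $b$ is even and $\Theta=\{-1,1\}$ if $b$ is odd. For $\theta\in\Theta$, put
\[
\theta'=(-1)^b\theta\in\Theta,\qquad x_\theta=v(1+\gamma^b\theta'),\qquad \tilde x_\theta=v(1-\gamma^{b-1}\theta').
\]
The MDP has one action and the following states, where $\sigma=\pm1$ and the numbers $\lambda_\theta\in[0,1]$ are fixed below.
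\begin{itemize}
\item The state $y_\sigma$ moves to $y_{-\sigma}$ at cost $\sigma(1+\gamma)v$. Thus $V^*(y_\sigma)=\sigma v$.
\item The state $z$ moves to $y_+$ or $y_-$ with equal probability, at cost $-h$.
\item For each $\theta\in\Theta$, a family $F_\theta^\sigma$ has $M$ states. Each moves to $y_\sigma$ with probability $(1+\lambda_\theta)/2$ and to $y_{-\sigma}$ otherwise, at cost $\sigma(x_\theta-\gamma\lambda_\theta\tilde x_\theta)$.
\end{itemize}
All costs lie in $[-1,1]$. Say that cycle $i$ has \emph{type} $\theta$ if $Y_{i-1}(y_\sigma)=\sigma v(1+\theta)$ for both signs. In that case $E_{i-1}\ge v\ge1/10$. The first cycle has type $-1$.

In a cycle of type $\theta$, the value at $y_\sigma$ after $j$ sweeps is $\sigma v(1+(-\gamma)^j\theta)$. This equals $\sigma\tilde x_\theta$ for $j=b-1$ and $\sigma x_\theta$ for $j=b$. Hence $X_i(z)=-h$, and $X_i=\sigma x_\theta$ on $\{y_\sigma\}\cup F_\theta^\sigma$. Note that $2x_\theta\ge2v(1-\gamma^b)>\eps$. If $b$ is odd, then on $F_{-\theta}^\sigma$
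\[
X_i=\sigma v\big(1-(1+2\lambda_{-\theta})\gamma^b\theta'\big).
\]
This differs from $\sigma x_\theta$ by at least $2v\gamma^b>\eps$, and from $-\sigma x_\theta$ by at least $2v(1-\gamma^b)>\eps$. All values other than $X_i(z)$ lie in $[-\frac12,\frac12]$. It follows that the minimum is $-h$, the bin midpoints are multiples of $\eps$, and each set $\{y_\sigma\}\cup F^\sigma_\theta$ is a mega-state. Its rounded value is $\sigma\hat x_\theta$, where $\hat x_\theta$ is the unique multiple of $\eps$ nearest to $x_\theta$.

As long as neither $y_+$ nor $y_-$ is sampled, these two mega-states have values $\sigma\xi$, where
\[
\xi\leftarrow(1-\alpha_t)\xi+\alpha_t\big(x_\theta+\gamma\lambda_\theta(\xi-\tilde x_\theta)\big).
\]
Let $\Xi(\lambda_\theta,\xi_0)$ be the result of the $\ell$ updates from $\xi_0$. It is continuous in its first argument and $1$-Lipschitz in its second. With $\rho$ the common value of the $\rho_i$,
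\[
\Xi(0,x_\theta)=v(1+\gamma^b\theta'),\qquad
\Xi(1,x_\theta)=x_\theta+\frac{1-\rho}{1-\gamma}\,\gamma(x_\theta-\tilde x_\theta)=v(1+q\theta').
\]
Since $|\hat x_\theta-x_\theta|\le\eps/2<v\min\{1-\gamma^b,q-1\}$, the number $v(1+\theta')$ lies between $\Xi(0,\hat x_\theta)$ and $\Xi(1,\hat x_\theta)$. We choose $\lambda_\theta$ so that $\Xi(\lambda_\theta,\hat x_\theta)=v(1+\theta')$. This choice does not involve $\lambda_{-\theta}$.

A cycle of type $\theta$ is then followed by one of type $\theta'$ whenever neither $y_+$ nor $y_-$ is sampled. This event has conditional probability $(M/(M+1))^{2\ell}$, and the proposition follows. \qed

\subsection{Proof of Theorem~\ref{thm:exact}}

\paragraph{Part (a).}
On $\cA_i$ the error is at most $\gamma^{b_i}E_{i-1}+\eta_i$. By induction this is at most $\gamma^{N_i}R\,(1+3\sum_{j=1}^i2^{-j})\le4R\gamma^{N_i}$. Each sweep multiplies the bound by $\gamma$.

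\paragraph{Part (b).}
We recall the span contraction \cite[Section~6.6]{puterman}. If $a$ attains the minimum in $T_sV^*$ and $a'$ attains it in $T_{s'}V$, then
\[
(TV-V^*)(s)-(TV-V^*)(s')\le\gamma(P_{s,a}-P_{s',a'})^\top(V-V^*)\le\gamma\tau\spn(V-V^*).
\]
Thus $\spn(TV-V^*)\le\gamma\tau\spn(V-V^*)$.

The claim holds for $i=0$, with $N_0=0$. Assume it for $i-1$, and put $F=2^{-(i-1)}\gamma^{N_i}R$. Then $\nm{X_i-V^*}\le F$ and $\spn(X_i-V^*)\le2\tau^{b_i}F$. By Lemma~\ref{lem:phase}, the final vector $U$ of cycle $i$ satisfies
\[
\nm{U-V^*}\le\rho_iF+\frac{2\tau^{b_i}F}{1-\gamma}\le\frac F2 .
\]
So $\nm{U-X_i}\le3F/2=\eta_i$, and the projection leaves $U$ unchanged. Hence $E_i\le F/2$.

\paragraph{Part (c).}
Take states $s_0^\pm,\dots,s_N^\pm$. The state $s_0^\pm$ is absorbing with cost $\pm1$, and for $k\ge1$ the state $s_k^\pm$ moves to $s_{k-1}^\pm$ at cost $0$. After $m$ sweeps, a value-based method has $V(s_k^+)=V(s_k^-)$ for all $k\ge m$. Indeed, this holds initially, composition with $g$ preserves equalities, and a sweep moves each equality from $k$ to $k+1$. The method therefore assigns the same value to $s_N^+$ and $s_N^-$, whereas $V^*(s_N^\pm)=\pm\gamma^N/(1-\gamma)$. \qed

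\subsection{Proof of Lemma~\ref{lem:phase}}

Let $\Delta=U-V^*$ be the current error. An update adds the same amount to all entries in a mega-state, so differences of $\Delta$ within a mega-state never change and remain at most $\omega$. For $s\in S_j$, the error after an update is
\[
(1-\alpha)\Delta(s)+\alpha\big(\Delta(s)-\Delta(s_j)\big)+\alpha\big(T_{s_j}U-T_{s_j}V^*\big).
\]
Its absolute value is at most $(1-(1-\gamma)\alpha)\nm\Delta+\alpha\omega$. This increasing affine function of $\nm\Delta$ has fixed point $\omega/(1-\gamma)$, so iteration gives the first inequality. The second follows from $\omega\le2\nm{Z-V^*}$. \qed

\subsection{Proof of Lemma~\ref{lem:window}}

Suppose that $g_0,\dots,g_n\in[1,\Lambda]$ satisfy $g_m\ge1+q_{j+m}g_{m-1}$ for $1\le m\le n$. Then
$q_{j+m}\le(g_m-1)/g_{m-1}\le(1-1/\Lambda)\,g_m/g_{m-1}$, and so
\begin{equation}\label{eq:decay}
q_{j+1}\cdots q_{j+n}\le\mu_n:=\Lambda(1-1/\Lambda)^n .
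\end{equation}
If $C<\infty$, apply \eqref{eq:decay} with $j=1$, $g_m=c_{m+1}$ and $\Lambda=\sup_ic_i$. This gives $q_1\cdots q_i\to0$.

Let $C'=\sup_n\limsup_ic_i^{(n)}$. Since $c_i^{(n)}\le c_i$, we have $C'\le C$. For the reverse inequality we may assume $C'<\infty$. Take $\Lambda>C'$, and take $n$ with $\mu_n<1$. For all large $i$, the numbers $g_m=c_{i-n+m}^{(m+1)}$, $0\le m\le n$, lie in $[1,\Lambda]$ and satisfy the hypothesis above with $j=i-n$. Also $c_i^{(n)}\le\Lambda$ for large $i$. Therefore
\[
c_i=c_i^{(n)}+q_{i-n+1}\cdots q_i\,c_{i-n}\le\Lambda+\mu_nc_{i-n}
\]
for all large $i$, which gives $C\le\Lambda/(1-\mu_n)$. Letting $n\to\infty$ and then $\Lambda\downarrow C'$ shows that $C\le C'$. \qed

\end{document}
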